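# Bandit Convex Optimization with Switching Costs: The Minimax Regret under Function Variation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online convex optimization with squared-norm switching costs (SOCO) when the agent sees only the exact loss of the point it plays. The losses are bounded, convex, Lipschitz and fixed in advance. Their total variation over $T$ rounds is at most a known budget $V\in[2,T]$. We prove that the minimax expected regret against the best fixed decision is**

$$\min\{V,\ (TV)^{1/3},\ T^{3/5}\},$$

**up to factors polynomial in the dimension, $\log T$, and the Lipschitz and domain constants. Without switching costs the rate is $\sqrt V$, and we determine it for every switching weight in between. The lower bound hides the better decision in the timing of abrupt changes. It holds in one dimension and loses no logarithms. The first upper bound needs no knowledge of $V$. It extends to moving comparators with a given path-length budget $P$, at an additive cost of $T^{1/3}P^{2/3}$.**

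## I. Introduction

In SOCO, an agent chooses $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$ in each round $t$. It pays a convex loss $f_t(x_t)$ and a charge for moving. We take the charge to be $\frac\lambda2\|x_t-x_{t-1}\|_p^2$, with $p\ge1$ and $0\le\lambda\le1$. The regret against comparators $u_0,\dots,u_T\in\mathcal X$ is

$$
\mathrm{Regret}(u_{0:T})=\sum_{t=1}^T\Big(f_t(x_t)+\tfrac\lambda2\|x_t-x_{t-1}\|_p^2\Big)-\sum_{t=1}^T\Big(f_t(u_t)+\tfrac\lambda2\|u_t-u_{t-1}\|_p^2\Big).
$$

It is called *static* when all the $u_t$ coincide. Two quantities describe how much an instance changes.

- Path-length: $P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|_2$.
- Function variation: $V_f=\sum_{t=2}^T\Delta_t$, where $\Delta_t=\max_{x\in\mathcal X}|f_t(x)-f_{t-1}(x)|$.

For $\lambda=1$, Liu, Li and Fang [1] state the bound $O(\min\{V_f,\sqrt{T+TP_T}\})$ for general convex losses. Their aim is an agent that loses almost nothing when the environment is stable. Their update minimizes a regularized copy of $f_t$, so it needs the whole function. An operator who provisions servers or dispatches generators may learn only what the chosen configuration cost.

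With this *bandit feedback*, the agent must move in order to learn, and moving is charged. Small moves are cheap under a squared norm, but their effect is easily confused with a change in the losses. We determine how much regret this conflict causes.

### A. Contributions

Let $\mathcal R(T,V,\lambda)$ be the minimax expected static regret with bandit feedback, over sequences that satisfy Assumption 1 below and have $V_f\le V$. For $2\le V\le T$ and $0\le\lambda\le1$ we prove

$$
\mathcal R(T,V,\lambda)=\tilde\Theta\Big(\sqrt V+\min\big\{V,\ (\lambda TV)^{1/3},\ \lambda^{1/5}T^{3/5}\big\}\Big).\tag{1}
$$

The tilde hides factors polynomial in $d$, $\log T$ and the constants of Assumption 1.

- We prove the lower bound in (1) for randomized algorithms, with an absolute constant. For $V\le\sqrt T$, it shows that a unit switching weight raises the regret from order $\sqrt V$ to order $V$.
- We give an algorithm, Ladder-SOCO, whose static regret is $\tilde O(1+V_f)$ without knowledge of $V_f$. Given a budget $P$, its regret is $\tilde O(1+V_f+T^{1/3}P^{2/3})$ whenever $P_T\le P$. Another tuning gives the middle term of (1).
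- We obtain the last term by running two copies of Ladder-SOCO and moving slowly between their outputs.

### B. Related Work

We group earlier results by what the agent observes.

**Full information.** Besbes, Gur and Zeevi [2] studied regret under a budget on $V_f$. Campolongo and Orabona [3], [4] obtained $O(V_f)$ regret by implicit updates, and [1] adapted this approach to squared switching costs. Qiu et al. [5] give parameter-free dynamic regret with time-varying movement costs.

**Bandit feedback without switching costs.** The one-point gradient estimator we use is from [6]. Regret $\tilde O(\sqrt T)$ for general convex losses is known from [7]–[9]. For linear losses, Bubeck et al. [10] obtain bounds of order $\sqrt{V_f}$. Yu, Yan and Zhao [11] study gradient variation, mainly with two evaluations per round. Liu et al. [12] bound dynamic regret under noisy evaluations.

**Bandit feedback with switching costs.** For finitely many arms and a unit charge per switch, the rate is $T^{2/3}$ up to logarithms [13]. Gan [14] determined the logarithmic factor. Bhuyan, Mukherjee and Wierman [15] treat quadratic losses in stochastic environments. To our knowledge, no earlier paper determines the joint dependence on variation and squared switching costs under bandit feedback.

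Table I. Regret rates, omitting dimension and logarithmic factors.

| Work | Feedback | Losses | Switching cost | Metric | Rate |
|---|---|---|---|---|---|
| [1], as stated | whole function | convex | squared norm | dynamic | $\min\{V_f,\sqrt{T+TP_T}\}$ |
| [7]–[9] | one value | convex | none | static | $\sqrt T$ |
| [10] | one value | linear | none | static | $1+\sqrt{V_f}$ |
| [13], [14] | one value | finite arms | unit | static | $T^{2/3}$, tight |
| This paper | one value | convex | squared norm | static | $\min\{V,(TV)^{1/3},T^{3/5}\}$, tight |
| This paper | one value | convex | squared norm | dynamic | $1+V_f+T^{1/3}P^{2/3}$ |

### C. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B$ for the unit ball, and $\|x\|_A^2=x^\top Ax$.

**Assumption 1.** The horizon $T$ and constants $R,G\ge1$ are known, and:

- $\mathcal X$ is compact and convex, $\mathbb B\subseteq\mathcal X\subseteq R\mathbb B$, and $x_0=0$.
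- Each $f_t:\mathcal X\to[-1,1]$ is convex and $G$-Lipschitz.
- Losses and comparators are fixed before play. After round $t$, the agent observes only the number $f_t(x_t)$.

We use the gauge extension of [8] to handle the constraint. Define

$$
\zeta(y)=\min\{a\ge1:y\in a\mathcal X\},\qquad F_t(y)=\zeta(y)f_t\big(y/\zeta(y)\big)+(1+GR)(\zeta(y)-1).
$$

To *query* $y\in\mathbb R^d$ means to play $y/\zeta(y)$ and compute $F_t(y)$ from the observation.

**Lemma 1.** The function $F_t$ is convex and $L$-Lipschitz on $\mathbb R^d$, where $L=2+GR$. It equals $f_t$ on $\mathcal X$, and $F_t(y)\ge f_t(y/\zeta(y))$. The map $y\mapsto y/\zeta(y)$ is $(1+R)$-Lipschitz.

The lemmas and Theorems 1–3 are proved in the appendices.

## II. Main Results

Let $C_0$ be a sufficiently large absolute constant, and put

$$
N=C_0dRG\log T,\qquad \beta=\frac1{256d},\qquad \kappa=32\beta^2=\frac{\beta}{8d},\qquad \alpha=\frac{\kappa}{8R^2}.
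$$

Ladder-SOCO stores an anchor $m\in R\mathbb B$, an accumulated gradient $b$, and a positive definite matrix $A$. It has a resolution parameter $r$. A state is *admissible* if $\|b\|_{A^{-1}}<\beta$ and all eigenvalues of $A$ lie in $(\alpha/2,\,2/r^2)$.

**Algorithm 1: Ladder-SOCO**

*Input:* $\rho\ge1$ and $\sigma,r\in[1/T,1]$.

*Initialize:* $\theta=N^{12}\rho$, $m=b=0$, $A=I$, $\varepsilon=\sigma$, $c=0$.

For each block of four rounds:

1. Set $\mu=m-4A^{-1}b$, $\Gamma=A^{-1/2}$, $s=\varepsilon/N^3$, $\tau=N\rho\varepsilon^2$ and $q=c+1-\varepsilon$.
2. Independently draw $\xi$ uniformly from the unit sphere, $\xi'$ uniformly from $\mathbb B$, and a uniformly random order of four roles: *center*, *sphere*, *ball* and *spare*.
3. In the center, sphere and ball rounds, query $\mu$, $\mu+s\Gamma\xi$ and $\mu+s\Gamma\xi'$, respectively. Let $D$ and $D'$ be the sphere and ball values minus the center value. Let $\hat D$ be $D$ clipped to $[-\tau,\tau]$.
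4. In the spare round, query $\mu-(\hat D/\tau)s\Gamma\xi$ if that round comes last. Otherwise query $\mu$.
5. Compute
$$v=\frac{d}{\theta s}(q\hat D+\varepsilon D)\,\xi,\qquad E=\frac{N^3}{2\theta}\big(dD\,\xi\xi^\top-D'I\big).$$
Set $b\leftarrow b+A^{1/2}v$, and then $A\leftarrow A^{1/2}(I+E)A^{1/2}$.
6. Let $\chi=\mathbf 1\{|D'|>\tau\}$ and set $c\leftarrow q\chi$. Set $\varepsilon\leftarrow\min\{1,2\varepsilon\}$ if $\chi=1$, and $\varepsilon\leftarrow\sigma$ otherwise.
7. If the state is not admissible, *reset* it:
   - (a) With $\nu=\|b\|_{A^{-1}}$, set $(m,b,A)\leftarrow(m-A^{-1}b,\ 0,\ (1-2\nu)A)$.
   - (b) Project $m$ onto $R\mathbb B$ in the norm $\|\cdot\|_A$.
   - (c) Clip the eigenvalues of $A$ to $[\alpha,1/r^2]$.

The agent stays still in the at most three leftover rounds.

**Theorem 1.** Under Assumption 1, for $T\ge2$ and $0\le\lambda\le1$, Ladder-SOCO satisfies

$$
\mathbb E\,\mathrm{Regret}(u_{0:T})=\tilde O\bigg(\rho+\frac{\rho P_T}{r}+T\Big(\lambda\sigma^2+\sigma r+\frac{r^2}{\rho}\Big)+\sum_{t=2}^T\min\Big\{\Delta_t,\frac{\Delta_t^2}{\rho\sigma^2}\Big\}\bigg).
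$$

The hidden factor is $O(N^{13})$.

**Corollary 1.** Under the same assumptions:

1. With $\rho=1$ and $\sigma=r=1/T$, the expected static regret is $\tilde O(1+V_f)$.
2. Given $0\le P\le T$, take $\rho=1$, $\sigma=1/T$ and $r=\max\{1/T,(P/T)^{1/3}\}$. The expected regret is $\tilde O(1+V_f+T^{1/3}P^{2/3})$ whenever $P_T\le P$.
3. Given $V\ge V_f$, take $\rho=1+\sqrt V+(\lambda TV)^{1/3}$, $r=1/T$ and $\sigma^2=\min\{1,\rho/(\lambda T)\}$, with $\sigma=1$ if $\lambda=0$. The expected static regret is $\tilde O(\rho)$.

The first two parts follow by substitution. For the third, use $\sum_t\Delta_t^2\le2V$ and $V/(\rho\sigma^2)\le V/\rho+\lambda TV/\rho^2\le2\rho$.

*Remark 1.* Gradual change is easier than abrupt change. If $V\le T$ and every $\Delta_t\le V/T$, take $\rho=1+V^{2/3}$, $\sigma^2=\min\{1,\rho/T\}$ and $r=1/T$. Theorem 1 then gives static regret $\tilde O(1+V^{2/3})$.

**Comparison with earlier algorithms.** As in the second-order methods of [8], [9], the exploration ellipsoid is learned from Hessian estimates. The spare round takes a descent step whose gain pays for the size of the gradient. This is in the spirit of implicit and optimistic updates [3], [16].

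Step 6 makes the bound $\tilde O(1+V_f)$ possible. Dividing a jump in the loss by a tiny exploration radius would ruin the gradient estimate. We clip the observation instead, carry the lost weight $c$ into the next block, and double the radius. Moving weight between nearby rounds is then paid for by the variation between them.

**Ideas of the analysis.** We use the potential

$$
\psi(u)=\sqrt{1+\|u-m\|_A^2}+\langle b,u-m\rangle+2\|b\|_{A^{-1}}^2+\kappa\big(r^2\operatorname{tr}A-\log\det A\big).
$$

Its first term grows only linearly in $u$. Convexity guarantees the same growth far from an observed bend, so the analysis covers comparators outside the ellipsoid. Its third term stores enough surplus to pay for enlarging the ellipsoid again.

**Lemma 2.** Suppose a reset starts with $\|m\|\le R$ and $\|b\|_{A^{-1}}\le2\beta$. Then it produces an admissible state and decreases $\psi(u)$ by at least $\beta^2/2$ for every $u\in\mathcal X$.

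### A. Lower Bound

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. For every $d$, $p$, $\mathcal X$ and $G$ as in Assumption 1, every $2\le V\le T$, and every $0\le\lambda\le1$,

$$
\mathcal R(T,V,\lambda)\ge c_0\Big(\sqrt V+\min\big\{V,\ (\lambda TV)^{1/3},\ \lambda^{1/5}T^{3/5}\big\}\Big).
$$

**Proof sketch.** Most losses are constant functions. At a random time the constant jumps from a low level to a high one, with a single nonconstant convex loss in between. In that round, a worse decision is more likely to see the high level and less likely to see the low one. The distribution of all other values is the same for good and bad decisions.

A worse decision therefore just appears to bring the jump forward by a fraction of a round. Moving after the jump reveals nothing about it. To detect the effect, the agent must keep moving through the long quiet periods.

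Bounding information by movement follows [13]. The masking there comes from a multiscale random walk that changes in every round. Our construction spends variation only at the jumps.

*Remark 2.* The $\Omega(V_f)$ statement in [1] concerns deterministic algorithms and permits moving comparators. Theorem 2 covers randomized bandit algorithms, a fixed comparator and every budget. For $\lambda=1$, it also shows that Corollary 1(2) is tight, up to the hidden factors, when $T^{1/3}P^{2/3}\le V\le\sqrt T$.

## III. Extension: Rapidly Varying Losses

When $V$ is large, it is better to explore widely and slowly. A move spread over $\ell$ rounds costs only $O(\lambda/\ell)$. We combine blocking [17] with interleaved copies, a standard device for delayed feedback [18].

The loss paid in transit must also be estimated, so we randomize the transit time. Random switching times are also used for finitely many arms in [14].

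**Algorithm 2: Glide-SOCO**

*Input:* an integer $1\le\ell\le T$. Put $j_0=\lceil\log_2T\rceil$, $B=2(2j_0+1)\ell$ and $z_0=0$. Set $f_t=0$ for $t>T$.

1. Divide time into epochs. Each has $2j_0+1$ segments of length $\ell$, indexed $-j_0,\dots,j_0$.
2. For each epoch $i\ge1$, independently draw a segment $J_i$ with $\Pr(J_i=j)\propto2^{-|j|}$.
3. In epoch $i$, play $z_{i-1}$ before segment $J_i$. Move to $z_i$ at constant speed during that segment, and play $z_i$ afterwards.
4. Let $w_i(t)$ be the resulting coefficient of $z_i$ in $x_t$. Let $I_i$ consist of epochs $i$ and $i+1$, without the first segment of the former and the last segment of the latter. Define
$$\hat g_i=\sum_{t\in I_i}\frac{\mathbb E\,w_i(t)}{\Pr(w_i(t)=1)}\,\mathbf 1\{w_i(t)=1\}\,f_t .$$
5. Obtain the odd and even points $z_i$ from two independent copies of Ladder-SOCO. Tune each by Corollary 1(3), with $\lambda=0$ and $V$ equal to twice its horizon. After epoch $i+1$, give $\hat g_i(z_i)/(3B)$ to the copy that proposed $z_i$.

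**Theorem 3.** Under Assumption 1, for $0\le\lambda\le1$ and any $V_f$, Glide-SOCO has expected static regret $\tilde O(\sqrt{T\ell}+\lambda T/\ell^2)$.

Together, the three theorems give the minimax rate.

**Theorem 4.** Under Assumption 1, equation (1) holds for all $2\le V\le T$ and $0\le\lambda\le1$. In particular,

$$
\mathcal R(T,V,1)=
\begin{cases}
\tilde\Theta(V), & V\le T^{1/2},\\
\tilde\Theta\big((TV)^{1/3}\big), & T^{1/2}\le V\le T^{4/5},\\
\tilde\Theta\big(T^{3/5}\big), & V\ge T^{4/5}.
\end{cases}
$$

*Proof.* Theorem 2 is the lower bound. Corollary 1 gives the upper bound when the minimum in (1) is attained by its first or second term. Otherwise $\lambda^{1/5}T^{3/5}<(\lambda T^2)^{1/3}$, so $\lambda^2T>1$. Apply Theorem 3 with $\ell=\lceil(\lambda^2T)^{1/5}\rceil$. ∎

## IV. Applications

We revisit two settings from [1], now with only the realized cost observed. In both, we assume the costs are normalized to satisfy Assumption 1.

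**Economic dispatch.** Suppose demand and renewable supply change the cost function by at most $\Delta\le1$ per round. By Remark 1, a dispatcher who knows $\Delta$ has static regret $\tilde O(1+(\Delta T)^{2/3})$, including quadratic ramping costs.

**Cloud provisioning.** Suppose the workload changes regime $S$ times and is otherwise constant. Then $V_f\le2S$, so Corollary 1(1) gives static regret $\tilde O(1+S)$ without knowledge of $S$. The sequences in Theorem 2 are piecewise constant in time. Hence, for general convex costs and $\lambda=1$, linear dependence on $S$ is necessary up to $S$ of order $\sqrt T$.

## V. Limitations

We have not optimized the polynomial factors, which are large, and we report no experiments. The second and third regimes of Theorem 4 use the budget $V$ to select and tune the algorithm. We do not settle whether one algorithm attains all three regimes without it. Our dynamic regret bound is shown to be tight only in the range given in Remark 2.

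## Appendix A. Proof of Lemma 1

The function $(y,a)\mapsto af_t(y/a)+(1+GR)(a-1)$ is jointly convex on the convex set $\{a\ge\zeta(y)\}$. It is nondecreasing in $a$, because for $a'>a$,

$$a'f_t(y/a')-af_t(y/a)\ge-(a'-a)(1+G\|y\|/a')\ge-(a'-a)(1+GR).$$

Thus $F_t$ is its partial minimum and is convex. Since $F_t(y)\le L\max\{1,\|y\|\}$, every subgradient has norm at most $L$.

The two comparisons with $f_t$ follow from $\zeta=1$ on $\mathcal X$ and $f_t\ge-1$. The last claim follows because $\zeta$ is 1-Lipschitz and

$$\frac y{\zeta(y)}-\frac{y'}{\zeta(y')}=\frac{y-y'}{\zeta(y)}+\frac{y'}{\zeta(y')}\cdot\frac{\zeta(y')-\zeta(y)}{\zeta(y)}.\qquad∎$$

## Appendix B. Proof of Lemma 2

Admissibility after the reset is immediate. We track $\psi(u)$ through its three steps.

*Step (a).* Put $z=A^{1/2}(u-m)$, $\tilde b=A^{-1/2}b$, $y=z+\tilde b$ and $S=\sqrt{1+\|y\|^2}$. The tangent inequality for $\sqrt{1+\|\cdot\|^2}$ at $y$ gives

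$$
\sqrt{1+\|z\|^2}+\langle\tilde b,z\rangle+\nu^2\ \ge\ S+\langle\tilde b,y\rangle\frac{S-1}S\ \ge\ S-\nu(S-1).
$$

After step (a), the first three terms of $\psi$ sum to

$$\sqrt{S^2-2\nu(S^2-1)}\le S-\nu(S^2-1)/S\le S-\nu(S-1).$$

They therefore decrease by at least $\nu^2$. The trace term does not increase, and the determinant term increases by at most $4\kappa d\nu=\beta\nu/2$. The total change is at most $-\nu(\nu-\beta/2)$. This is always at most $\beta^2/16$, and it is at most $-\beta^2/2$ if $\nu\ge\beta$.

*Step (b).* The projection does not increase $\|u-m\|_A$.

*Step (c).* Lowering an eigenvalue $x/r^2$ to $1/r^2$ decreases $\psi$ by at least $\kappa(x-1-\log x)\ge0$. If this eigenvalue triggered the reset, then $x\ge2(1-4\beta)\ge1.9$, and the decrease is at least $\kappa/4$.

Now consider raising an eigenvalue $a$ to $\alpha$. Since $\|u-m\|\le2R$, this changes $\psi$ by at most

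$$(\alpha-a)(2R^2+\kappa-\kappa/\alpha)\le-4R^2(\alpha-a).$$

If this eigenvalue triggered the reset, then $a\le\alpha/2$, and the decrease is again at least $\kappa/4$.

As $\kappa/4=8\beta^2$, every possible trigger gives a total decrease of at least $\beta^2/2$. ∎

## Appendix C. Proof of Theorem 1

We may assume $T\ge4$. The letter $C$ denotes absolute constants that do not depend on $C_0$.

In Steps 1–4 we fix a block $k$ that starts in an admissible state, and condition on the past. Let $\bar F$ be the average of its four functions $F_t$. Put

$$\delta=5R\sum_{t=4k-2}^{\min\{4k+4,T\}}\Delta_t .$$

On $5R\mathbb B$, any two functions $F_t$ from blocks $k$ and $k+1$ differ by at most $\delta$. Let $\iota$ be the indicator that block $k$ ends with a reset.

**Step 1: pathwise bounds.** Admissibility gives $\|\Gamma\|\le182dR$ and $\|\mu\|\le4R$. Hence all queries lie in $5R\mathbb B$, and $|D|,|D'|\le1+10R<N$.

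In particular, $\chi=0$ when $\varepsilon=1$. At most $\lceil\log_2T\rceil$ consecutive blocks can therefore have $\chi=1$. Each increases $c$ by at most one, so $0\le q\le N/2-2$.

Define

$$H(x)=\min\{|x|,x^2/\tau\},\qquad Z=H(D)+H(D').$$

The function $H$ increases with $|x|$, and $H(ax)\ge a^2H(x)$ for $|a|\le1$. Thus $H(x_1+x_2+x_3)\le9\sum_iH(x_i)$. We also have

$$
\chi\tau\le Z,\qquad \chi|x|\le Z+H(x),\qquad N\chi\delta\le Z/N+N^3H(\delta).\tag{2}
$$

For the last inequality, distinguish $\delta\le\tau/N^2$ from $\delta>\tau/N^2$.

Let $\eta=\|v\|+\|E\|$. Then $\eta\le(N^5/\theta)(|\hat D|/\varepsilon+|D|+|D'|)$. Each of the three summands has square at most $N\rho Z$, and $|\hat D|/\varepsilon\le N\rho\varepsilon$. Therefore

$$
\theta\eta^2\le9Z/N,\qquad \eta\le N^{-6}\varepsilon+N^{-7}(|D|+|D'|)\le3N^{-6}.\tag{3}
$$

After line 5, $A$ is thus positive definite and $\|b\|_{A^{-1}}\le2\beta$. Lemma 2 applies, and by induction every block starts in an admissible state.

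Let $\mu^+$ be the value of $m-4A^{-1}b$ just after line 5. With $\tilde b=\Gamma b$ taken at the start of the block,

$$
\|\mu^+-\mu\|_A=4\|(I+E)^{-1}(v-E\tilde b)\|\le8\eta.\tag{4}
$$

**Step 2: the estimators.** Write $\varphi_t(w)=F_t(\mu+s\Gamma w)$, and let $\bar\varphi$ be the block average. Fix $g\in\partial\bar F(\mu)$ and define

$$\gamma=s\Gamma g,\qquad \phi(w)=\bar\varphi(w)-\bar\varphi(0)-\langle\gamma,w\rangle\ge0.$$

For Lipschitz $\Phi$, the divergence theorem gives $d\,\mathbb E[\Phi(\xi)\xi]=\mathbb E\nabla\Phi(\xi')$.

Let $i$ be the ball round. The pairs (sphere round, center round) and (ball round, center round) have the same law. Applying the identity to the clipped and unclipped differences gives

$$
\theta s\,\mathbb Ev=\mathbb E\big[(q(1-\chi)+\varepsilon)\nabla\varphi_i(\xi')\big].\tag{5}
$$

Applying it to the functions $w\mapsto w_j\bar\varphi(w)$ gives

$$
\mathbb EE=\frac{N^3}{2\theta}M,\qquad M:=\mathbb E\big[\nabla\bar\varphi(\xi')\xi'^\top\big]=d\,\mathbb E[\bar\varphi(\xi)\xi\xi^\top]-\mathbb E[\bar\varphi(\xi')]\,I.\tag{6}
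$$

The symmetric matrix $M$ is positive semidefinite. Indeed, along each chord of $\mathbb B$ in a direction $a$, the function $\langle\nabla\bar\varphi,a\rangle$ is nondecreasing. The function $\langle w,a\rangle$ is increasing and has mean zero on that chord.

Put $h=\operatorname{tr}M=d(\mathbb E\phi(\xi)-\mathbb E\phi(\xi'))$. Convexity and $\phi(0)=0$ give $\mathbb E\phi(\xi')\le\frac d{d+1}\mathbb E\phi(\xi)$. It follows that

$$
\mathbb E\phi(\xi')\le\mathbb E\phi(\xi)\le2h.\tag{7}
$$

Finally, $|D-\langle\gamma,\xi\rangle|\le\phi(\xi)+2\delta$, and likewise for $D'$ and $\xi'$. Hence

$$
\mathbb EZ\le C\big(H(\|\gamma\|)+h+H(\delta)\big).\tag{8}
$$

**Step 3: the loss of a block.** Suppose the spare round $t$ comes last. Put $a=|\hat D|/\tau\le1$, so that $a|D|=H(D)$. By convexity and the preceding bound on $D$,

$$
\begin{aligned}
\varphi_t(-\hat D\xi/\tau)-\varphi_t(0)&\le a\big[\varphi_t(-\operatorname{sign}(D)\xi)-\varphi_t(0)\big]\\
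&\le-H(D)+2\phi(\xi)+\phi(-\xi)+4a\delta.
\end{aligned}
$$

Distinguishing $|D|\ge8\delta$ from $|D|<8\delta$ shows that $4a\delta\le H(D)/2+32H(\delta)$. Moreover,

$$H(D)\ge\tfrac19H(\langle\gamma,\xi\rangle)-\phi(\xi)-4H(\delta),\qquad \mathbb EH(\langle\gamma,\xi\rangle)\ge H(\|\gamma\|)/d.$$

The spare round comes last with probability $1/4$, independently of $\xi$. Each role occupies a uniformly random round. Lemma 1 and (7) now give

$$
\mathbb E\sum_{t\in\text{block }k}f_t(x_t)\le4\bar F(\mu)-\frac{H(\|\gamma\|)}{72d}+C\big(h+H(\delta)\big).\tag{9}
$$

**Step 4: the potential.** Fix $u\in\mathcal X$. Put $z=A^{1/2}(u-m)$ and $y=z+4\tilde b=A^{1/2}(u-\mu)$. Let $\psi^+$ be the potential just after line 5. Concavity of the square root and second-order expansions of $(I+E)^{-1}$ and $\log\det(I+E)$ give

$$
\psi^+(u)-\psi(u)\le\langle v,y\rangle+\frac{z^\top Ez}{2\sqrt{1+\|z\|^2}}-2\tilde b^\top E\tilde b+\kappa r^2\operatorname{tr}(AE)-\kappa\operatorname{tr}E+C\eta^2 .
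$$

Here we used $\kappa d\le1$ and $\|\tilde b\|\le1$. We take expectations using (6), $M\succeq0$, and three estimates:

- $z^\top Mz\le2y^\top My+32\beta^2h=2y^\top My+\kappa h$;
- $2\sqrt{1+\|z\|^2}\ge\max\{2,\,1+\|y\|\}$;
- $\operatorname{tr}(AM)=s\,\mathbb E\langle A^{1/2}\nabla\bar F(\mu+s\Gamma\xi'),\xi'\rangle\le\sqrt2\,sL/r$.

Since $\kappa N^3/4\ge N$, these and (3) yield

$$
\theta\,\mathbb E[\psi^+(u)-\psi(u)]\le\theta\langle\mathbb Ev,y\rangle+N^3\frac{y^\top My}{1+\|y\|}-Nh+L\varepsilon r+\frac CN\mathbb EZ.\tag{10}
$$

Next we bound the first two terms on the right. Let $e^{(i)}=F_i(\mu)-F_i(u)$, whose mean is $e=\bar F(\mu)-\bar F(u)$. The tangent inequality for $\varphi_i$ at $\xi'$, evaluated at $y/s$, reads

$$
e^{(i)}+\frac{\langle\nabla\varphi_i(\xi'),y\rangle}s\le\varphi_i(0)-\varphi_i(\xi')+\langle\nabla\varphi_i(\xi'),\xi'\rangle .
$$

The right side is nonnegative, and its mean is at most $h$ by Jensen's inequality.

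Put $\omega=q(1-\chi)+\varepsilon$. Multiply the tangent inequality by

$$\omega+\varepsilon\frac{\langle\xi',y\rangle}{1+\|y\|}\in[0,q+2]$$

and take expectations. By (5), (6) and $\varepsilon/s=N^3$, the gradient term becomes exactly the first two terms on the right of (10). Since $\xi'$ is centered and independent of $i$, the term containing $e^{(i)}$ becomes

$$\mathbb E[\omega]e-q\,\mathbb E[\chi(e^{(i)}-e)]\ge\mathbb E[\omega]e-2q\delta\,\mathbb E\chi.$$

Let $\psi_k$ denote the potential at the start of block $k$. Combining these facts with (2), (10) and Lemma 2 gives

$$
\mathbb E\big[\omega e+\theta(\psi_{k+1}(u)-\psi_k(u))\big]\le-\frac N2h+L\varepsilon r+N^3H(\delta)+\mathbb E\Big[\frac{CZ}N-N^{10}\iota\Big].\tag{11}
$$

**Step 5: the carried weight.** We now index quantities by their block, $k=1,\dots,K=\lfloor T/4\rfloor$. In block $k$ we use the comparator $\bar u_k=u_{4k-3}$. This replacement costs at most $3GP_T$.

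Line 6 gives $\omega_k=1+c_k-c_{k+1}$, and $c_1=0$. Summation by parts gives

$$
\sum_ke_k=\sum_k\omega_ke_k+\sum_{k<K}c_{k+1}(e_k-e_{k+1})+c_{K+1}e_K.\tag{12}
$$

The last term is at most $N^3$. A reset moves the center by at most $9R$, so

$$e_k-e_{k+1}\le\bar F_k(\mu_k)-\bar F_k(\mu_k^+)+9RL\iota_k+2\delta_k+L\|\bar u_{k+1}-\bar u_k\|.$$

We have both $\|\Gamma g\|=N^3\|\gamma\|/\varepsilon$ and $\|\Gamma g\|\le N^2$. By (3) and (4),

$$\bar F(\mu)-\bar F(\mu^+)\le8\eta\|\Gamma g\|\le8N^{-3}(\|\gamma\|+|D|+|D'|).$$

Since $0\le c_{k+1}\le N\chi_k$, the inequalities (2) imply

$$
c_{k+1}(e_k-e_{k+1})\le\frac CN\big(Z_k+H_k(\|\gamma_k\|)\big)+2N^3H_k(\delta_k)+N^3\iota_k+NL\|\bar u_{k+1}-\bar u_k\|.\tag{13}
$$

**Step 6: switching costs and summation.** Every query in block $k$ is within $s_k\|\Gamma_k\|$ of $\mu_k$, and $\mu_1=x_0$. By Lemma 1, (4) and $\|\cdot\|_p^2\le d\|\cdot\|^2$, the agent's switching cost is at most

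$$
C\lambda dR^2\sum_k\big((s_k^2+\eta_k^2)\|\Gamma_k\|^2+R^2\iota_k\big)\le\sum_k\big(\lambda\varepsilon_k^2+9Z_k/N+N^4\iota_k\big).
$$

By (2), $\chi_k\rho\varepsilon_k^2\le Z_k/N$. Line 6 therefore gives

$$
\varepsilon_{k+1}^2\le\sigma^2+\frac{4Z_k}N,\qquad Lr\varepsilon_{k+1}\le Lr\sigma+\frac{Z_k}N+\frac{L^2r^2}\rho .
$$

In an admissible state, $\psi$ is $(2/r)$-Lipschitz in $u$ and is at least $-\kappa d\log(2/r^2)\ge-N$. Also $\psi_1\le3R$ on $\mathcal X$. Thus the potential terms in (11) contribute at most $2\theta(N+P_T/r)$ in total.

Add (9) over blocks, use (11)–(13), and bound $\mathbb EZ_k$ by (8). Drop the comparator's nonnegative switching cost. The leftover rounds cost at most $6$. We obtain

$$
\begin{aligned}
\mathbb E\,\mathrm{Regret}\le{}&CN^{13}\Big(\rho+\frac{\rho P_T}r+T\big(\lambda\sigma^2+\sigma r+r^2/\rho\big)\Big)+CN^3\,\mathbb E\sum_kH_k(\delta_k)\\
&+\mathbb E\sum_k\Big[\Big(\frac CN-\frac1{72d}\Big)H_k(\|\gamma_k\|)+(C-2N)h_k+(CN^4-4N^{10})\iota_k\Big].
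\end{aligned}
$$

For large $C_0$, all three coefficients in the second line are negative. Finally, $\tau_k\ge\rho\sigma^2$, each $\delta_k$ involves at most seven of the $\Delta_t$, and each $\Delta_t$ is used at most twice. Hence

$$\sum_kH_k(\delta_k)\le CR^2\sum_t\min\{\Delta_t,\Delta_t^2/(\rho\sigma^2)\}.\qquad∎$$

## Appendix D. Proof of Theorem 2

Let $K$ be an integer with $1\le K\le V/2$. Let $0<\rho\le K$ satisfy

$$
\rho^2K\le T^2,\qquad\text{and either}\quad\rho^2\le K\quad\text{or}\quad\rho^3\le\lambda TK.\tag{14}
$$

We show that $\mathcal R(T,V,\lambda)\ge\rho/7200$, and then choose $K$ and $\rho$.

**The jump round.** Let $w(x)$ be the affine function of the first coordinate that increases from $-1$ to $1$ over $\mathcal X$. It is 1-Lipschitz in every $\ell_p$ norm, because $\mathbb B\subseteq\mathcal X$.

Draw a uniform sign $\varsigma$. Put $\varepsilon=\rho/(50K)$ and $z=z(x)=\varsigma\varepsilon w(x)$. For $U$ uniform on $[-1,2]$, let $g$ be one of the convex functions

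$$\max\{0,\ U+z(x)\},\qquad \max\{1,\ U-z(x)\},$$

each chosen with probability $1/2$. At a fixed $x$,

$$
\Pr(g=0)=\frac{1-z}6,\qquad \Pr(g=1)=\frac{2+z}6.
$$

The remaining mass has density $\frac16\big(\mathbf 1_{(0,1)}+\mathbf 1_{(1,2+z)}+\mathbf 1_{(1,2-z)}\big)$. This density is even in $z$, so it does not depend on $\varsigma$. Integrating gives

$$
\mathbb E\,g(x)=\frac{11}{12}+\frac{z+z^2}6.\tag{15}
$$

**The sequence.** Use $K$ windows of length $n=\lfloor T/K\rfloor\ge2$, followed by zero losses. Put $q_j=\frac1n\sin^2(\pi j/n)$ for $0\le j\le n$. These numbers sum to $1/2$, and $q_0=q_n=0$.

Generate the windows independently given $\varsigma$. With probability $1/2$, a window has only zero losses. With probability $q_j$, its losses are $0$ before position $j$, a fresh $g/3$ at position $j$, and $1/3$ afterwards. Every resulting sequence satisfies Assumption 1 and has $V_f\le2K\le V$.

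**Information.** Condition on the agent's random seed and its history before a window. Let $w_1,\dots,w_n$ be the values of $w$ it would play if it saw only zeros in the window. Let $w_0$ be the value at its preceding action.

The observations in the window are determined by the position and value of the first nonzero observation, if there is one. The probability that this position is $j$ and the value is $1/3$ equals

$$
\frac{q_j(2+\varsigma\varepsilon w_j)+q_{j-1}(1-\varsigma\varepsilon w_{j-1})}6=a_j+\varsigma\varepsilon b_j,
$$

where $a_j=(2q_j+q_{j-1})/6$ and $b_j=(q_jw_j-q_{j-1}w_{j-1})/6$. The rest of the observation law does not depend on $\varsigma$.

Let $\mathbb P_\varsigma$ be the joint law of the seed and all observations. Let $\mathbb P_0$ be the corresponding law when each window uses a fresh uniform sign, so that the displayed probability becomes $a_j$.

The conditional KL divergence in a window is at most the chi-squared divergence $\varepsilon^2\sum_jb_j^2/a_j$. Since $6b_j=q_j(w_j-w_{j-1})+(q_j-q_{j-1})w_{j-1}$,

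$$
\sum_{j=1}^n\frac{b_j^2}{a_j}\le\sum_j\frac{q_j(w_j-w_{j-1})^2}6+\frac23\sum_j(\sqrt{q_j}-\sqrt{q_{j-1}})^2\le\frac1{6n}\sum_j(w_j-w_{j-1})^2+\frac7{n^2}.
$$

With probability $1/2$ there is no jump, and the agent actually plays the whole path $w_1,\dots,w_n$. Define

$$S=\mathbb E\sum_t\big(w(x_t)-w(x_{t-1})\big)^2,\qquad \mathcal I=\frac12\sum_{\varsigma=\pm1}\mathrm{KL}(\mathbb P_\varsigma\,\|\,\mathbb P_0).$$

The chain rule, $n\ge T/(2K)$ and (14) give

$$
\mathcal I\le\varepsilon^2\Big(\frac S{3n}+\frac{7K}{n^2}\Big)\le\frac{\rho^2S}{3750KT}+\frac{28}{2500}.\tag{16}
$$

**Regret.** Choose a fixed comparator with $w(u)=-\varsigma$. Only jump rounds contribute to the difference of losses. By (15), with $z_j=\varsigma\varepsilon w_j$, the expected difference is

$$
\Lambda=\frac1{18}\,\mathbb E\sum_{\text{windows}}\sum_jq_j\big(z_j+z_j^2+\varepsilon-\varepsilon^2\big).
$$

We have $\Lambda\ge0$, because $z+z^2$ increases on $[-\varepsilon,\varepsilon]$. The expected regret is at least $\Lambda+\lambda S/2$.

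*Case 1: $\mathcal I\le1/32$.* The quantity $W=\sum_{\text{windows}}\sum_jq_jw_j$ lies in $[-K/2,K/2]$ and is determined by the seed and observations. Pinsker's inequality gives $|\mathbb E[\varsigma W]|\le K\sqrt{\mathcal I/2}\le K/8$. Therefore

$$\Lambda\ge\frac\varepsilon{18}\Big(\frac{(1-\varepsilon)K}2-\frac K8\Big)\ge\frac{\varepsilon K}{144}=\frac\rho{7200}.$$

*Case 2: $\mathcal I>1/32$.* Then (16) gives $S>75KT/\rho^2$. Since $S\le4T$, this rules out $\rho^2\le K$. By (14), $\rho^3\le\lambda TK$, and so $\lambda S/2\ge\rho$.

In both cases, averaging yields a fixed loss sequence and comparator with expected regret at least $\rho/7200$.

**Choice of parameters.** Taking $K=\lfloor V/2\rfloor$ and $\rho=\sqrt K$ gives $\Omega(\sqrt V)$. For $\lambda>0$, we may also take

$$K=\big\lfloor\min\{V/2,\ \lambda^{-2/5}T^{4/5}\}\big\rfloor,\qquad \rho=\min\{K,\ (\lambda TK)^{1/3}\}.$$

Then $\rho^2K\le(\lambda T)^{2/3}K^{5/3}\le T^2$, so (14) holds. Moreover, $\rho\ge\frac14\min\{V,(\lambda TV)^{1/3},\lambda^{1/5}T^{3/5}\}$. The larger of the two lower bounds proves the theorem. ∎

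## Appendix E. Proof of Theorem 3

Suppose $t$ lies in segment $j>-j_0$ of epoch $i$. Since $\Pr(J_i=j)\le2\Pr(J_i=j-1)$,

$$\mathbb E\,w_i(t)\le\Pr(J_i\le j)\le3\Pr(J_i<j)\le3\Pr(w_i(t)=1).$$

The symmetric bound holds in epoch $i+1$. Thus $\hat g_i/(3B)$ is convex, $G$-Lipschitz and bounded by $1$ in absolute value. The value $\hat g_i(z_i)$ is observed, because $x_t=z_i$ whenever $w_i(t)=1$. On the two omitted segments, $\mathbb E\,w_i(t)\le2^{-j_0}\le1/T$.

The point $z_i$ is determined by the seeds of the copies and by $J_1,\dots,J_{i-1}$. It is therefore independent of $(J_i,J_{i+1})$, which determines $w_i$ and $\hat g_i$.

Let $n=\lceil2T/B\rceil$ be the number of epochs. Convexity and this independence give

$$
\begin{aligned}
\mathbb E\sum_t\big(f_t(x_t)-f_t(u)\big)&\le\sum_{i\ge0}\sum_t\mathbb E[w_i(t)]\;\mathbb E[f_t(z_i)-f_t(u)]\\
&\le B+4+\mathbb E\sum_{i=1}^n\big(\hat g_i(z_i)-\hat g_i(u)\big).
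\end{aligned}
$$

The term $B$ covers $i=0$, and the term $4$ covers the omitted segments.

Now condition on all the $J_i$. Each copy then faces a fixed sequence satisfying Assumption 1. Corollary 1(3) bounds the last expectation by $\tilde O(B\sqrt n)=\tilde O(\sqrt{T\ell})$. The same bound is trivial for a copy with only one round.

Each epoch incurs switching cost at most $2\lambda dR^2/\ell$, and $n\le2T/\ell$. The total switching cost is therefore $\tilde O(\lambda T/\ell^2)$. ∎
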